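\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand*{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bv}{{\bf v}}

\title{A Short Proof of an Extended Concentration Inequality for Fast JL Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Johnson-Lindenstrauss (JL) embeddings of infinite sets can be obtained by chaining from a concentration inequality that holds at every distortion $t>0$. Boahen, Boedihardjo, Chiclana, and Iwen proved such an inequality, with tail $\exp\{-ck^{2/3}t^{4/3}\}$, for a fast $k\times d$ random matrix. Through lemmas of Ailon and Liberty, their proof depends on Talagrand's concentration inequality and on dual BCH codes. We give a short proof of their theorem from first principles, with explicit constants. Our matrix is a Gaussian convolution, preceded by random signs and sampled on a set of integers with distinct differences. This sampling reduces the key operator norm estimate to the observation that no term of a sum of squares is repeated. The proof covers every $k$ and $d$ for which the original matrix exists. A separate argument, based on known restricted isometry results, extends the theorem to all remaining $k\le d$.
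\end{abstract}

\section{Introduction}

By the Johnson-Lindenstrauss lemma \cite{JL}, any $n$ points of $\R^d$ can be mapped linearly into $\R^k$, with $k=\mathcal{O}(\varepsilon^{-2}\log n)$, so that their distances change by factors within $1\pm\varepsilon$. The usual proof applies a union bound to a concentration inequality for $\|A\bx\|_2$, where $A$ is a random matrix and $\bx$ is a fixed unit vector. For $k\le d^{1/2-\delta}$, Ailon and Liberty \cite{AL} obtained sub-Gaussian concentration at distortions $t<1$ with a matrix that can be applied in time $\mathcal{O}(d\log k)$.

For infinite sets, the fast embeddings of \cite{ORS,Men} have target dimensions that grow with $d$. Boahen, Boedihardjo, Chiclana, and Iwen \cite{BBCI} removed this dependence by controlling large distortions as well. Their main result \cite[Theorem I.1]{BBCI} asserts the existence of a $k\times d$ random matrix $A$, applicable in time $\mathcal{O}(d\log k)$, such that
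\begin{equation}\label{eq:goal}
\prob{|\|A\bx\|_2-1|>t}\le c_1\exp\{-c_2k^{2/3}t^{4/3}\}
\end{equation}
for all unit vectors $\bx$ and all $t>0$, with universal $c_1,c_2>0$. Sun and Xu \cite{SX} have since found $d$-independent embeddings in terms of Gaussian width, and Chiclana \cite{Chi} has proved sub-Gaussian bounds in a restricted range of failure probabilities. These results do not give \eqref{eq:goal} for all $t$, and the proof in \cite{BBCI} is the only earlier one we know.

That proof uses the matrix $BDHD'$, where $B$ is a $4$-wise independent $k\times d$ matrix, $H$ is a Walsh-Hadamard matrix, and $D,D'$ are random diagonal sign matrices. It imports three results from \cite{AL}: a consequence of Talagrand's convex concentration inequality, the construction of $B$ from dual BCH codes, and a bound on $\|B^T\|_{2\to4}$. It also implicitly requires $k\le2\sqrt d$. Indeed, for $k\ge4$ the entrywise products of pairs of rows of $B$ are nonzero and mutually orthogonal, so that $d\ge\binom k2\ge k^2/4$.

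We prove the theorem throughout this range without any of the three results.

\begin{theorem}\label{thm:main}
Let $2\le k\le d$. There is a $k\times d$ random matrix $A$ such that, for every unit vector $\bx\in\R^d$ and every $t>0$,
\[
\prob{|\|A\bx\|_2-1|>t}\le4\exp\left\{-\tfrac38k^{2/3}t^{4/3}\right\}.
\]
The product $A\bx$ can be computed in time $\mathcal{O}((d+k^2)\log k)$, which is $\mathcal{O}(d\log k)$ when $k\le2\sqrt d$.
\end{theorem}

Our matrix differs from that of \cite{BBCI}. Its entries are
\begin{equation}\label{eq:A}
A_{aj}=k^{-1/2}g_{s_a+j}\,\xi_j,\qquad 0\le a<k,\quad 0\le j<d,
\end{equation}
where the $g_n$ are standard Gaussians, the $\xi_j$ are uniform signs, and all these variables are independent. The fixed integers $s_0,\dots,s_{k-1}\in[0,4k^2)$ have distinct differences.

Random convolutions with column signs were studied as JL maps by Hinrichs and Vyb\'iral \cite{HV}. The closest analysis is that of Vyb\'iral \cite{Vyb}, who conditions on the signs and bounds the covariance of $A\bx$ using the supremum of a Fourier transform. Our contribution is the choice of rows. It replaces that supremum by an $L^4$ norm in the single line \eqref{eq:key}. The link between distinct differences and $L^4$ norms is classical \cite{Rud}, and here it plays the role of $4$-wise independence in \cite{AL}. From \cite{BBCI} we keep the idea of balancing an $L^4$ tail against a conditional sub-Gaussian tail.

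Since the statement in \cite{BBCI} places no explicit restriction on $k$, we also treat the dimensions in which its matrix does not exist.

\begin{theorem}\label{thm:large}
Let $2\sqrt d<k\le d$. Then \eqref{eq:goal} holds, with universal constants, for some $k\times d$ random matrix that can be applied in time $\mathcal{O}(d\log k)$.
\end{theorem}

Together, the two theorems give \cite[Theorem I.1]{BBCI} for all $2\le k\le d$. The replacement for the original proof is contained entirely in Sections~\ref{sec:prelim} and~\ref{sec:proofs}. Theorem~\ref{thm:large} is an extension, proved in Section~\ref{sec:large}. It relies on published restricted isometry results and is neither elementary nor explicit.

\section{Preliminaries}\label{sec:prelim}

We fix notation and prove the two classical facts that we need.

\subsection{Definitions}

Coordinates are indexed from $0$. The operator and Frobenius norms of a matrix $M$ are $\|M\|$ and $\|M\|_F$. Running time is the number of arithmetic operations once the random matrix has been drawn. We write $\boldsymbol{\xi}=(\xi_j)$ for a vector of $d$ independent uniform signs, and $D=\operatorname{diag}(\boldsymbol{\xi})$.

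Integers $s_0,\dots,s_{k-1}$ form a \textit{Sidon set} if the differences $s_a-s_b$, over ordered pairs $a\ne b$, are nonzero and distinct.

\subsection{Supporting Results}

\begin{lemma}[Erd\H{o}s and Tur\'an \cite{ET}]\label{lem:sidon}
For $k\ge2$, there is a Sidon set of $k$ integers in $[0,4k^2)$.
\end{lemma}

\begin{proof}
By Bertrand's postulate, choose a prime $p$ with $k<p\le2k$. Put
\[
s_a=2pa+(a^2\bmod p),\qquad 0\le a<k.
\]
These integers increase and lie in $[0,2pk)$. Suppose that $s_a-s_b=s_{a'}-s_{b'}$ with $a\ne b$. The four remainders together contribute less than $2p$ in absolute value, so $a-b=a'-b'$ and $a^2-b^2\equiv a'^2-b'^2\pmod p$. Cancelling $a-b$ gives $a+b\equiv a'+b'\pmod p$. Since $p$ is odd, $a=a'$ and $b=b'$.
\end{proof}

The second fact is the Chernoff bound for a weighted chi-squared variable (compare \cite{DG,LM}).

\begin{lemma}\label{lem:gauss}
Let $Z$ be a centered Gaussian vector whose covariance matrix has trace $1$ and operator norm at most $v$. Then, for $t>0$,
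\[
\prob{|\|Z\|_2-1|>t}\le2e^{-t^2/(2v)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_i\in[0,v]$ be the eigenvalues of the covariance. Given $u>0$, set $\theta=(1-u^{-2})/(2v)$. The weighted AM-GM inequality gives
\[
1-2\theta\lambda_i=(1-\lambda_i/v)+(\lambda_i/v)u^{-2}\ge u^{-2\lambda_i/v}.
\]
Hence
\[
\E e^{\theta\|Z\|_2^2}=\prod_i(1-2\theta\lambda_i)^{-1/2}\le u^{1/v}\le e^{(u-1)/v},
\]
and so $\E e^{\theta(\|Z\|_2^2-u^2)}\le e^{-(u-1)^2/(2v)}$. As $\theta$ has the sign of $u-1$, the claim follows from Markov's inequality with $u=1+t$ and, when $t<1$, with $u=1-t$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We begin with an exponential form of \cite[Lemma III.1]{BBCI}. The H\"older step in that proof amounts to Jensen's inequality for a power. Applying Jensen's inequality to the exponential instead avoids the optimization over moments.

\begin{lemma}\label{lem:jensen}
Let $\phi_0,\dots,\phi_{d-1}$ be orthonormal complex functions on a probability space, with $|\phi_j|=1$ everywhere. Let $\bx\in\R^d$ be a unit vector and $f=\sum_j\xi_jx_j\phi_j$. Then
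\[
\E\exp\left\{\frac18\int|f|^4\right\}\le2.
\]
\end{lemma}

\begin{proof}
Let $z,z_0,z_1,\dots$ be independent standard Gaussians. We have $0\le\E\xi_j^n\le\E z^n$ for every integer $n\ge0$. Expanding $f^m\bar f^m$ therefore shows that, at every point,
\[
\E|f|^{2m}\le\E\Big(\sum_jz_j|x_j|\Big)^{2m}=\E z^{2m}.
\]
For each choice of signs, $|f|^2$ is a probability density. Jensen's inequality for this density, followed by the exponential series, gives
\begin{align*}
\E\exp\left\{\frac18\int|f|^4\right\}
&\le\E\int|f|^2e^{|f|^2/8}\\
&\le\E z^2e^{z^2/8}=(4/3)^{3/2}<2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $A$ by \eqref{eq:A}, with the Sidon set of Lemma~\ref{lem:sidon}. Let $\by=D\bx$, extended by zero to all integer indices, and put
\[
r(n)=\sum_jy_jy_{j+n},\qquad Q=\sum_{n\in\mathbb{Z}}r(n)^2.
\]
Then $r(0)=1$ and $Q\ge1$. The numbers $r(n)$ are the Fourier coefficients of $|f|^2$, where $f(\omega)=\sum_jy_je^{2\pi ij\omega}$ on $[0,1]$. Thus $Q=\int|f|^4$, and $\E e^{Q/8}\le2$ by Lemma~\ref{lem:jensen}.

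Condition on $\boldsymbol{\xi}$. Since $(A\bx)_a=k^{-1/2}\sum_ng_ny_{n-s_a}$, the vector $A\bx$ is centered Gaussian with covariance
\[
\Sigma_{ab}=r(s_a-s_b)/k.
\]
In particular, $\operatorname{tr}\Sigma=1$. No difference occurs twice off the diagonal, so
\begin{equation}\label{eq:key}
\|k\Sigma-I\|_F^2=\sum_{a\ne b}r(s_a-s_b)^2\le Q.
\end{equation}
Hence $\|\Sigma\|\le(1+\sqrt Q)/k\le2\sqrt Q/k$. Apply Lemma~\ref{lem:gauss} and average over $\boldsymbol{\xi}$. The AM-GM inequality gives $2kt^2/\sqrt Q+Q\ge3(kt^2)^{2/3}$, and therefore
\begin{align*}
\prob{|\|A\bx\|_2-1|>t}
&\le2\,\E\exp\left\{-\frac{kt^2}{4\sqrt Q}\right\}\\
&\le2e^{-\frac38(kt^2)^{2/3}}\,\E e^{Q/8}\\
&\le4e^{-\frac38(kt^2)^{2/3}}.
\end{align*}

To compute $A\bx$, cut $\by$ into $\lceil d/N\rceil$ blocks of length $N=4k^2$. The contributions of one block to the $N$ sums $\sum_jg_{s+j}y_j$, $0\le s<N$, are coefficients of a single product of two polynomials of degree less than $2N$. The fast Fourier transform finds them in time $\mathcal{O}(N\log N)$. Adding over the blocks and keeping the indices $s=s_a$ takes total time $\mathcal{O}((d+k^2)\log k)$.
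\end{proof}

The next two examples are not needed for either theorem. The first shows that the choice of rows matters (see also \cite{FL}).

\begin{example}
Take $s_a=a$ in \eqref{eq:A}, and let $\bx$ have its first $k$ coordinates equal to $k^{-1/2}$ and the rest zero. With probability $2^{-k}$ we have $\by=\bx$, and then $k\Sigma_{ab}=1-|a-b|/k$. In that case the Gaussian variable $k^{-1/2}\sum_a(A\bx)_a$ has variance at least $2/3$. So a distortion larger than $t=\sqrt k$ has probability at least $e^{-Ck}$ for a universal $C$, and \eqref{eq:goal} fails for large $k$.
\end{example}

The second shows that sparser rows improve the exponent.

\begin{example}
Let $h\ge3$ be an integer and $d\ge(2k)^h$. By the Bose-Chowla theorem \cite{BC}, there are $k$ integers $s_a\in[0,(2k)^h)$ whose $h$-fold sums are distinct up to the order of the terms. Use them in \eqref{eq:A}. For a unit vector $\bv\in\R^k$, let $P(\omega)=\sum_av_ae^{2\pi is_a\omega}$. Each coefficient of $P^h$ is a sum of at most $h!$ products, so $\int|P|^{2h}\le h!$ by Cauchy-Schwarz. H\"older's inequality and $\int|f|^2=1$ give
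\[
k\,\bv^T\Sigma\bv=\int|P|^2|f|^{4/h}|f|^{2-4/h}\le(h!\,Q)^{1/h}\le hQ^{1/h}.
\]
Since $wQ^{-1/h}+Q\ge w^{h/(h+1)}$ for $w>0$, the proof above yields
\[
\prob{|\|A\bx\|_2-1|>t}\le4\exp\left\{-\tfrac18(kt^2/h)^{h/(h+1)}\right\}
\]
for all $t>0$, with running time $\mathcal{O}(hd\log k)$.
\end{example}

\section{Proof of Theorem~\ref{thm:large}}\label{sec:large}

This section concerns only the dimensions that the construction of \cite{BBCI} does not reach. After padding $\bx$ with zeros, we may assume that $d$ is a power of two and $k\le d\le k^2$.

Let $H_{ij}=d^{-1/2}(-1)^{\langle i,j\rangle}$ be the Walsh-Hadamard matrix, with indices read as binary vectors. Write $\psi(u)=\max\{u,u^2\}$. Let $\delta_s(\Phi)$ be the supremum of $|\|\Phi\bv\|_2^2-1|$ over unit vectors $\bv$ with at most $s$ nonzero entries. We use three published results.

\begin{proposition}\label{prop:known}
\leavevmode
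\begin{enumerate}
\item[(a)] Let $\Phi$ consist of $k$ independent uniformly chosen rows of $\sqrt{d/k}\,H$. With probability at least $1/2$,
\[
\delta_s(\Phi)\le\psi\big(L\sqrt{s/k}\big)\quad\text{for all }s\ge1,
\]
where $L=C\ln^2d$ and $C\ge1$ is universal.
\item[(b)] If $\Phi$ is a fixed matrix, $\varepsilon>0$, and $\delta_s(\Phi)\le\varepsilon/4$, then every unit vector $\by$ satisfies
\[
\prob{|\|\Phi D\by\|_2^2-1|>\varepsilon}\le4e^{-s/40}.
\]
\item[(c)] If $M$ has zero diagonal and $t>0$, then
\[
\prob{|\boldsymbol{\xi}^TM\boldsymbol{\xi}|>t}\le2e^{-\frac1{64}\min\{t^2/\|M\|_F^2,\ t/\|M\|\}}.
\]
\end{enumerate}
\end{proposition}

Part (a) is the Rudelson-Vershynin estimate \cite{RV} in the form of \cite[Lemma 4.2]{ORS}, with $s$ rounded up to a power of two. Part (b) is \cite[Theorem 3.1]{KW}, stated there for $\varepsilon<1$. The general case follows by stacking $\sqrt\theta\,\Phi$ on $\sqrt{1-\theta}\,I$ for small $\theta>0$, which multiplies $\Phi^T\Phi-I$ by $\theta$. Part (c) is the Hanson-Wright inequality, as in \cite[Proposition 5.2]{KW}.

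\begin{proof}[Proof of Theorem \ref{thm:large}]
Draw $\Phi$ as in (a) and put $R=\Phi^T\Phi-I$. The diagonal of $R$ is zero. Each other entry $R_{ij}$ is an average of $k$ independent uniform signs, and depends on $(i,j)$ only through the binary sum $i\oplus j$. Thus $W=\sum_jR_{ij}^4$ is the same for every $i$, and $\E W\le3d/k^2$. By Markov's inequality, we can fix a realization of $\Phi$ that satisfies both the bound in (a) and $W\le9d/k^2$.

Let $D'$ be an independent copy of $D$ and set $A=\Phi DHD'$. Two fast Walsh-Hadamard transforms compute $A\bx$ in time $\mathcal{O}(d\log d)=\mathcal{O}(d\log k)$.

Put $\by=HD'\bx$ and $q=(kt^2)^{2/3}$, so that $t=q^{3/4}/\sqrt k$. For $u\ge0$, the inequality $|u-1|>t$ implies $|u^2-1|>\psi(t)$. It therefore suffices to bound
\[
\rho=\prob{|\|\Phi D\by\|_2^2-1|>\psi(t)}.
\]

Suppose first that $q\ge(8L)^4$, and take $s=\lceil q\rceil\le2q$. Then $L\sqrt{s/k}\le t/4$, so $\delta_s(\Phi)\le\psi(t)/4$. Part (b), applied conditionally on $D'$, gives $\rho\le4e^{-q/40}$.

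Now suppose that $q<(8L)^4$. Outside an event of probability at most $2e^{-q/8}+2e^{-q}$, we have
\[
d\|\by\|_4^4\le q\qquad\text{and}\qquad d\|\by\|_\infty^2\le2(q+\ln d).
\]
The first bound follows from Lemma~\ref{lem:jensen} with $\phi_j(i)=\sqrt d\,H_{ij}$ and the uniform measure. The second follows from Hoeffding's inequality $\prob{dy_i^2>2u}\le2e^{-u}$ and a union bound.

Fix such a $\by$. Then $\|\Phi D\by\|_2^2-1=\boldsymbol{\xi}^TM\boldsymbol{\xi}$, where $M_{ij}=y_iR_{ij}y_j$. By Cauchy-Schwarz,
\[
\|M\|_F^2=\sum_iy_i^2\sum_jR_{ij}^2y_j^2\le\sqrt W\,\|\by\|_4^2\le\frac{3\sqrt q}{k},
\]
so $t^2/\|M\|_F^2\ge q/3$. Moreover $\|R\|=\delta_d(\Phi)\le L^2d/k$, so
\[
\|M\|\le\|\by\|_\infty^2\|R\|\le\frac{2L^2(q+\ln d)}{k}\le\frac{C'L^6}{k}
\]
for a universal $C'$. Since $q^{1/4}<8L$ and $L\le4C\ln^2k$,
\[
\frac{t}{\|M\|}\ge\frac{q\sqrt k}{8C'L^7}\ge cq
\]
for a universal $c\in(0,1/3]$. Part (c) and $\psi(t)\ge t$ now give
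\[
\rho\le2e^{-q/8}+2e^{-q}+2e^{-cq/64}.
\]
In both cases, \eqref{eq:goal} holds with $c_1=6$ and $c_2=c/64$.
\end{proof}

\end{document}
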